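# Online dimensionality reduction adapts to intrinsic dimension for snowflaked distances, but not for distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a method that fixes the code of each vector on arrival can keep its target dimension bounded in terms of the intrinsic dimension of the data.

If all pairwise distances must be preserved up to a constant factor, it cannot. We construct Euclidean streams of length $n$ that embed in the plane with distortion arbitrarily close to 1. On these streams every online method, randomized or not, needs $\Omega(\log n)$ dimensions for large $n$. For distortion $1+\varepsilon$, with $\varepsilon$ small and fixed, it needs $\Omega(\varepsilon^{-2}\log n)$, which random projection matches. The aspect ratio of these streams is exponential in a power of $n$.

If distances are first raised to any fixed power $\alpha\in(0,1)$, the answer is reversed. A deterministic online method preserves these powers within $1\pm\varepsilon$ on every Euclidean stream. Its dimension is determined automatically and is polynomial in the doubling dimension seen so far, with degree depending on $\alpha$ and $\varepsilon$. It does not depend on stream length, ambient dimension or aspect ratio. The results concern dimension, not running time or memory.

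**Keywords:** Dimensionality reduction; Online learning; Intrinsic dimension; Random projection; Snowflake embedding

## 1. Introduction

High-dimensional data often have few degrees of freedom. When the data arrive as a stream, one would like to exploit this without waiting for the stream to end.

The incremental orthogonal component analysis (IOCA) of Zhu, Xu, Shen and Zhao (2017) is designed for this purpose. It gives each vector a code on arrival and never revises it. It enlarges the target dimension when necessary and pads earlier codes with zeros. Its authors want that dimension to track the intrinsic dimension. They compare IOCA with random projection, test it by nearest neighbor classification, and leave nonlinear reduction as future work. Their theorems bound an acceptance probability and a reconstruction error, and leave open whether the goal is attainable.

We decide this for arbitrary online methods, linear or not, when quality means relative error on all pairs.

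1. **Distances cannot be preserved at the intrinsic dimension.** Nearly planar streams, with unrestricted aspect ratio, already force the full Johnson–Lindenstrauss dimension (Theorem 4.1 and Corollary 4.1).
2. **Independent sampling does not remove the obstacle.** At constant distortion, $n$ samples from an unknown distribution with nearly planar support can require $\Omega(\log\log n)$ dimensions.
3. **Every power $\alpha\in(0,1)$ of the distance can be preserved.** This can be done deterministically, on infinite streams, in dimension polynomial in an intrinsic dimension that is not known in advance (Theorem 4.2). Such a power, called a snowflake, suffices for approximate nearest neighbors.

Section 2 reviews earlier work and Section 3 describes the method. Section 4 states the theorems, Section 5 constructs the hard streams, and Section 6 concludes. The proofs are in the appendices.

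## 2. Related work

Online PCA also produces irrevocable codes, but it is judged by reconstruction error (Boutsidis et al., 2015; Braverman et al., 2020). This gives no relative guarantee for close pairs.

Random projection preserves the distances among $n$ points within $1+\varepsilon$ in $O(\varepsilon^{-2}\log n)$ dimensions (Johnson & Lindenstrauss, 1984). It works online if the stream is independent of the projection, while adaptive inputs can defeat linear sketches (Cohen & Stemmer, 2026). Larsen and Nelson (2017) proved that this dimension is optimal offline, using sets of high intrinsic dimension.

Offline, snowflakes of doubling metrics embed in bounded dimension (Assouad, 1983). For Euclidean data, Gottlieb and Krauthgamer (2011) and Bartal, Recht and Schulman (2011) obtained distortion $1+\varepsilon$ in dimension polynomial in the doubling dimension. These constructions need the whole dataset. Theorem 4.2 is a deterministic online counterpart, with a larger polynomial.

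Without snowflaking, OpenAI (2026) gave a doubling subset of Hilbert space with no finite-dimensional bi-Lipschitz embedding, answering Lang and Plaut (2001). Our hard streams do embed, almost isometrically and in the plane. Their difficulty therefore comes from irrevocability.

Online metric embeddings were introduced by Indyk et al. (2010). Newman and Rabinovich (2020) and Bhore, Filtser and Tóth (2024) bounded the distortion of online embeddings into Hilbert space. Their lower bounds for that target must use non-Euclidean inputs, since Gram–Schmidt embeds a Euclidean stream isometrically. To our knowledge, neither of our two theorems was previously known.

Several ideas are borrowed.

- The lower bound zooms into stretched segments, as the online lower bounds above do.
- Parallel copies that meet two at a time, with offsets forced to form a large packing, come from the construction of OpenAI (2026), as we recall it.
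- The upper bound follows the offline snowflake constructions in using a Gaussian kernel and a sum over scales.
- It uses random partitions with the local lemma (Gupta et al., 2003; Abraham et al., 2008) and the finite union argument for asymptotic dimension (Bell & Dranishnikov, 2001).
- Its dyadic treatment of time is related to Bentley and Saxe (1980) and to the interior point problem (Bun et al., 2015).
- Its slow rotation is related to the spirals of Mahabadi et al. (2018).

## 3. Incremental embedding with automatic target dimension

The method works at each scale separately. It divides the stream into overlapping groups whose sizes are controlled by the intrinsic dimension. It codes each group and then blends the codes.

### 3.1. Intrinsic dimension measure

An *online method* receives $x_1,x_2,\ldots\in\mathbb R^d$ and outputs a code $y_t$ that depends only on $x_1,\ldots,x_t$ and its own random choices. Codes of different lengths are compared after padding with zeros.

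A map $f$ has *distortion* at most $D$ if, for some $c>0$ and all pairs,
$$c\|x-x'\|\le\|f(x)-f(x')\|\le cD\|x-x'\|.$$
A set is *$\delta$-planar* if it maps into $\mathbb R^2$ with distortion at most $1+\delta$. It is *$r$-separated* if its pairwise distances are at least $r$.

Let $k_t$ be the least integer $k\ge1$ with the following property. For all $r>0$ and $\rho\ge1$, every $r$-separated subset $S$ of $\{x_1,\ldots,x_t\}$ that lies in a ball of radius $\rho r$ satisfies
$$|S|\le(6\rho)^k. \tag{1}$$
Up to constant factors, $k_t$ is the doubling dimension. It does not increase on passing to a subset. By a volume argument, $k_t=O(m)$ whenever the points embed in $\mathbb R^m$ with constant distortion.

### 3.2. Adaptive grouping policy

The first lemma removes the dependence on stream length. Groups have colors, and groups of the same color will share coordinates.

**Lemma 3.1.** *Let $T\ge1$ and $0<\eta<1$. On a 1-separated stream, a deterministic online rule gives each point $x$ a unit vector $\phi(x)=(\phi_U(x))_U$ of nonnegative weights, indexed by colored groups $U$, such that:*

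1. *$\phi(x)$ has at most one nonzero weight of each color.*
2. *$\langle\phi(x),\phi(x')\rangle\ge1-\eta$ whenever $\|x-x'\|\le T$.*
3. *Up to time $t$, only the first $O(k_t^2)$ colors are used. Each group has nonzero weight at no more than $2^{Ck_t^2}$ points, where $C=C(T,\eta)$.*

### 3.3. Local codes and their correction

Within a group we can afford a dimension polylogarithmic in its size.

**Lemma 3.2.** *Let $0<\eta<1$. A deterministic online rule maps unit vectors $v_1,v_2,\ldots$ of a Hilbert space to codes $g_1,g_2,\ldots$ with*
$$|\langle g_s,g_t\rangle-\langle v_s,v_t\rangle|\le\eta\quad\text{for all }s,t.$$
*The code $g_t$ uses only the first $C(\log 2t)^C$ coordinates, where $C=C(\eta)$.*

Additive errors at coarse scales would overwhelm small distances. The next lemma removes them.

**Lemma 3.3.** *Suppose $\|z_s-z_t\|\le\|x_s-x_t\|+\xi$ for all $s,t$. Let $w_t$ be the point nearest to $z_t$ subject to*
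$$\|w_t-w_s\|\le4\|x_t-x_s\|\quad\text{for all }s<t.$$
*Then $w_t$ exists, lies in the convex hull of $z_1,\ldots,z_t$, and satisfies $\|w_t-z_t\|\le2\xi$.*

### 3.4. Algorithm

Let $\varphi$ be the Gaussian feature map, with $\langle\varphi(x),\varphi(x')\rangle=e^{-\|x-x'\|^2/2}$. Put
$$\Gamma(\rho)=\sqrt{2-2e^{-\rho^2/2}},\qquad c_\alpha=\int_0^\infty\Gamma(\rho)^2\rho^{-2\alpha-1}\,d\rho .$$
The parameters $\kappa,\eta>0$ and $P\in\mathbb N$ depend only on $\alpha$ and $\varepsilon$. They are chosen in Appendix B.4.

**Algorithm 1.** On receiving $x_t$, perform steps 1–3 at each scale $r_j=e^{\kappa j}$, $j\in\mathbb Z$, on the rescaled stream $x_s/r_j$.

1. If the new point is at distance less than $\eta$ from a previously kept point, let $z_t^j$ be the preliminary code of that point and go to step 3. Otherwise keep the new point.
2. Obtain its weights from Lemma 3.1, applied with $T=3/\eta^2$ to the kept points divided by $\eta$. For each group $U$ of nonzero weight, send $\varphi(x_t/r_j)$ to that group's own copy of Lemma 3.2. Multiply the result by the weight, and place it in the coordinates reserved for the color of $U$. This is the preliminary code $z_t^j$.
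3. Obtain $w_t^j$ from $z_t^j$ by Lemma 3.3.
4. Output
$$y_t=\sqrt{\kappa/c_\alpha}\ \bigoplus_{i=0}^{P-1}\ \sum_{j\equiv i\ (\mathrm{mod}\ P)}r_j^\alpha\,(w_t^j-w_1^j). \tag{2}$$

The rule stores the past and is defined over exact real numbers. We make no efficiency claim for it.

## 4. Analysis

### 4.1. Analysis of the limits of online methods

The first theorem turns any offline obstruction into an online obstruction on nearly planar data, at polynomial cost.

**Theorem 4.1.** *Let $A\subset\mathbb R^d$ have $N\ge2$ points, with pairwise distances in $[\sigma,1]$. Let $Y$ be an $m$-dimensional normed space, $D\ge1$ and $0<\gamma,\delta\le1$. Suppose that $A$ has no embedding in $Y$ with distortion at most $(1+\gamma)D$. Put*
$$Q=\lceil100\,mND/(\sigma\gamma\delta)\rceil .$$
*There is a random stream of at most $Q^{15}$ points in $\mathbb R^{d+1}$, always $\delta$-planar, with the following property. Every online method with codes in $Y$ achieves distortion at most $D$ on it with probability at most $2Qe^{-Q}$.*

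The stream does not react to the codes, and the method may know its distribution.

**Corollary 4.1.** *There are absolute constants $c,\varepsilon_0>0$ such that the following hold for fixed $\delta\in(0,1]$ and $\varepsilon\in(0,\varepsilon_0]$, and all sufficiently large $n$. In each part the online method must succeed with probability at least $1/2$, in every ambient dimension.*

*(a) Distortion $D$ on all $\delta$-planar streams of length $n$, in any $m$-dimensional normed space, requires $m\ge c\log n/\log 2D$.*

*(b) Distortion $1+\varepsilon$ on these streams, in Euclidean $\mathbb R^m$, requires $m\ge c\,\varepsilon^{-2}\log n$.*

*(c) Distortion $D$ on $n$ independent samples from every distribution with finite $\delta$-planar support requires $m\ge c\log\log n/\log 2D$.*

Both proofs are in Appendix A. Random projection matches (b). Thus, for nearly planar streams fixed in advance, the optimal online dimension is $\Theta(\varepsilon^{-2}\log n)$. Offline, two dimensions suffice when $\delta\le\varepsilon$.

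### 4.2. Analysis of the effectiveness of Algorithm 1

**Theorem 4.2.** *For all $\alpha,\varepsilon\in(0,1)$ there are parameters for Algorithm 1 and a constant $C=C(\alpha,\varepsilon)$ with the following property. On every Euclidean stream, finite or infinite,*
$$(1-\varepsilon)\|x_s-x_t\|^\alpha\le\|y_s-y_t\|\le(1+\varepsilon)\|x_s-x_t\|^\alpha\quad\text{for all }s,t,$$
*and $y_t$ uses only the first $Ck_t^{\,C}$ coordinates.*

The proof is in Appendix B. The algorithm is deterministic, so inputs may be chosen after seeing earlier codes. It needs no estimate of $k_t$.

A nearest neighbor among the codes is a nearest neighbor among the inputs up to the factor $((1+\varepsilon)/(1-\varepsilon))^{1/\alpha}$. A test point is handled by appending it to the stream.

Nearly planar streams have $k_t=O(1)$. Corollary 4.1 therefore shows that Theorem 4.2 fails at $\alpha=1$, even with randomization, any constant distortion, and any function of $k_t$ as the dimension bound.

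## 5. Synthetic streams

We report no numerical experiments. This section defines the streams of Theorem 4.1.

Write $A=\{a_1,\ldots,a_N\}$, translated so that $a_1=0$. Put
$$K=Q^6,\quad M=KN+1,\quad J=Q^8,\quad L_j=M^{-j},\quad r_j=L_{j+1}/Q .$$
Points are pairs $(t,z)\in\mathbb R\times\mathbb R^d$. Start with $I_0=[0,1]$ and $z_0=0$, and present $(0,0)$ and $(1,0)$. For $j=0,\ldots,J-1$, phase $j$ has three steps.

1. Divide $I_j$ into $M$ equal cells. At the $KN$ interior division points $t$, present the *markers* $(t,z_j+r_ja_i)$, with $i$ cycling through $1,\ldots,N$. They form $K$ consecutive *blocks* of $N$ markers.
2. Choose $l_j$ uniformly from $\{1,\ldots,N\}$ and set $z_{j+1}=z_j+r_ja_{l_j}$. Present $(t,z_{j+1})$ at all $M+1$ division points.
3. Choose $I_{j+1}$ uniformly among the $M$ cells.

Each block is a copy of $A$ spread out along a line. The new line compares one member of that copy with each of the others, at separate places. Since $A$ does not fit in $Y$, the image of some line must depart from an affine map. This raises its mean squared slope, and later phases inherit the increase.

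The aspect ratio $\Delta$, the largest distance divided by the smallest nonzero one, satisfies $\log\Delta=Q^{\Theta(1)}$. In terms of $\Delta$, the dimension bound at constant distortion is $\Omega(\log\log\Delta)$.

## 6. Conclusion

For irrevocable codes that preserve all distances, a promise of low intrinsic dimension gives no worst-case improvement over random projection. For any fixed power of the distance below one, the target dimension can be found automatically and is polynomial in the intrinsic dimension.

Two questions remain. One is whether Theorem 4.2 holds with a polynomial of small degree and an efficient algorithm. The other is whether $\log\log\Delta$ is the right dependence on the aspect ratio at $\alpha=1$.

## Appendix A. Proofs of Theorem 4.1 and Corollary 4.1

The stream has $2+2MJ\le Q^{15}$ points, counting repetitions.

### A.1. The stream is nearly planar

The map $\pi(t,z)=(t,\|z-z_J\|)$ is 1-Lipschitz. We show that it retains at least a fraction $1-1/Q$ of every distance, so its distortion is at most $1+\delta$.

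For $0\le j\le J$, let $X_j$ consist of the markers of phase $j$, if any, and all points $(t,z_j)$ with $t\in L_j\mathbb Z$. The *level* of a stream point is the largest $j$ for which it lies in $X_j$. Take distinct stream points $(t,z)$ and $(t',z')$ of levels $j\le j'$.

If $j=j'$, then $|t-t'|\ge L_{j+1}$ and $\|z-z'\|\le r_j\le|t-t'|/Q$. The first coordinate of $\pi$ gives the claim.

If $j<j'$, then $z=z_j+r_ja_i$ with $i\ne l_j$, since otherwise the point would lie in $X_{j+1}$. Hence $\|z-z_{j+1}\|\ge\sigma r_j$. Both $\|z'-z_{j+1}\|$ and $\|z'-z_J\|$ are at most $2r_j/M$. It follows that $\|z-z'\|\ge\sigma r_j/2$ and
$$\|z-z_J\|-\|z'-z_J\|\ge\|z-z'\|-\frac{4r_j}{M}\ge\Big(1-\frac8{\sigma M}\Big)\|z-z'\|.$$
Since $8/(\sigma M)\le1/Q$, the claim follows.

### A.2. Every online method fails

Fix the method's random choices, and write $f(x)$ for the code of $x$. Put $D'=(1+\gamma/4)D$. Call $f$ *good* on a prefix if all pairs in that prefix, including repeated points, satisfy
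$$\|x-x'\|\le\|f(x)-f(x')\|_Y\le D'\|x-x'\|.$$

If $f$ has distortion at most $D$, the first two codes determine its smallest expansion ratio within a factor $D$. Rounding this ratio on a geometric grid of step $1+\gamma/4$ shows that one of at most $Q$ fixed multiples of $f$ is good. It therefore suffices to prove that any deterministic method stays good with probability at most $2e^{-Q}$.

By John's theorem, $Y$ has a Euclidean norm with $\|y\|_Y\le|y|\le\sqrt m\|y\|_Y$. Put $E=\sqrt m\,D'$, so that $1\le E\le Q/2$. For $I_j=[t,t+L_j]$, define the slope
$$u_j=\frac{f(t+L_j,z_j)-f(t,z_j)}{L_j}.$$
Let $\Phi_j=2E^2-|u_j|^2$ if $f$ is good before phase $j$, and let $\Phi_j=0$ otherwise. In the good case $E^2\le\Phi_j\le2E^2$.

Condition on a good history before phase $j$. The codes of the markers do not depend on $l_j$. In a block with positions $t_1,\ldots,t_N$, define
$$g(a_i)=\frac{f(t_i,z_j+r_ja_i)-t_iu_j}{r_j}.$$
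We have $(D'+\gamma/8)/(1-\gamma/8)\le(1+\gamma)D$. By the hypothesis on $A$, there are therefore $i\ne l$ with
$$\frac{\|g(a_i)-g(a_l)\|_Y}{\|a_i-a_l\|}\notin[1-\gamma/8,\ D'+\gamma/8]. \tag{A.1}$$
Choose one such pair and call $l$ the *witness* of the block. Let $K_l$ count the blocks with witness $l$, so that $\sum_lK_l=K$.

Suppose that $l_j=l$ and that $f$ is still good after the phase. Put $F(t)=f(t,z_{j+1})-tu_j$. In a block with witness $l$, we have $F(t_l)=r_jg(a_l)$, while
$$\frac{\|F(t_i)-r_jg(a_i)\|_Y}{r_j\|a_i-a_l\|}\in[1,D'].$$
Comparison with (A.1) gives $|F(t_i)-F(t_l)|\ge\gamma\sigma r_j/8$.

Let $w$ denote the slope of $f(\cdot,z_{j+1})$ on a cell. The increment of $F$ over that cell is $L_{j+1}(w-u_j)$. By Cauchy–Schwarz, the fewer than $N$ cells inside the block satisfy
$$\sum|w-u_j|^2\ge\frac{\gamma^2\sigma^2}{64Q^2N}.$$
The average of $|w-u_j|^2$ over all $M$ cells is thus at least
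$$b_l=\frac{K_l\gamma^2\sigma^2}{64Q^2NM}.$$
These numbers satisfy $b_l\le1$ and
$$\frac1N\sum_lb_l\ge\frac{\gamma^2\sigma^2}{128Q^2N^3}\ge2Q^{-5}.$$

The endpoints of the new line are within $r_j$ of those of the old one. Hence the mean slope $\bar w$ satisfies $|\bar w-u_j|\le2E/(QM)$. Averaging over the choice of cell gives
$$\mathbb E|u_{j+1}|^2\ge|u_j|^2+b_l-\frac{4E^2}{QM}\ge|u_j|^2+b_l-Q^{-5}.$$

So, given $l_j=l$, the potential falls in expectation by at least $b_l-Q^{-5}$. This is also true if $f$ ceases to be good, because the fall is then at least $E^2\ge1$. Averaging over $l$,
$$\mathbb E[\Phi_{j+1}\mid\text{history}]\le\Phi_j-Q^{-5}\le(1-Q^{-7})\Phi_j .$$
After a history that is not good, the potential stays zero. Thus $\mathbb E\Phi_J\le2E^2e^{-Q}$, and $f$ is good at the end with probability at most $2e^{-Q}$. ∎

### A.3. The corollary

Streams can be lengthened by repeating a point. Under the hypotheses of Theorem 4.1, success with probability at least $1/4$ on streams of length $n$ therefore forces $n<Q^{15}$.

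(a) Take $\gamma=1$ and a regular simplex with unit sides and $N=\lfloor(4D+1)^m\rfloor+1$ vertices. By volume, it has no embedding in $Y$ with distortion $2D$. Here $Q\le(2D)^{O(m)}/\delta$, which proves (a) for $n\ge\delta^{-30}$.

(b) We use the following result of Larsen and Nelson (2017). For small fixed $\varepsilon$ and large $N$, some set of at most $N$ points needs $c'\varepsilon^{-2}\log N$ Euclidean dimensions for distortion $(1+\varepsilon)^2$, where $c'>0$ is absolute. Their set consists of the origin and normalized indicator vectors in dimension at most $N$. After scaling, it has $\sigma\ge1/\sqrt{2N}$.

Take $N=\lfloor n^{1/45}\rfloor$ and $\gamma=\varepsilon$. If $m<c'\varepsilon^{-2}\log N$, then $Q\le N^3$ for large $n$. This gives $Q^{15}\le n$, a contradiction.

(c) Let $T$ be the largest integer with $(10T)^T\le n$, and put $\theta=1/(10T)$. Given a $\delta$-planar stream $x_1,\ldots,x_T$, draw $n$ independent indices, with index $i$ having probability proportional to $\theta^i$.

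In an infinite sequence of draws, the first appearances occur in increasing order with probability at least $(1-\theta)^T\ge0.9$. Index $T$ appears within $n$ draws with probability at least $1-e^{-5}$. When both events hold, the samples can be fed to the method while reading $x_1,\ldots,x_T$ in order.

This gives an online method for the ordered stream with success probability above $1/4$. Apply the proof of (a), noting that $\log T\ge\frac12\log\log n$ for large $n$. ∎

## Appendix B. Proof of Theorem 4.2

We first prove the three lemmas. Notation is local to each subsection, and $a_+=\max(a,0)$.

### B.1. Proof of Lemma 3.1

A *$q$-family* is a collection of nonnegative 1-Lipschitz functions on the stream. Each function has one of $q$ colors, and functions of equal color have disjoint supports.

- The family has *depth* $\lambda$ at $x$ if some function is at least $\lambda$ at $x$.
- Its *mesh* is the supremum of the diameters of the supports.
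- It is *online* if $x_1,\ldots,x_t$ determine which functions are nonzero at $x_t$, their colors, and their values there.

We use the following observation twice. Let $\chi\ge0$ be 1-Lipschitz, and let $\psi\ge0$ be 1-Lipschitz on the support of $\chi$. Then $\min(\chi,\psi)$, extended by zero, is 1-Lipschitz.

In Steps 1–3, assume that (1) holds for a known $k$.

**Step 1: a known finite set.** *Let $W>0$. A finite subset $Z$ of the stream is covered by sets $Z_U\subset Z$ of diameter $2^{O(k)}W$, in $5k$ colors, such that distinct sets of equal color are more than $2W$ apart.*

Scale so that $W=1$, and put $R=2^{14k}$. Give each point $p$ of a maximal $R$-separated subset an independent uniform radius in $[R,2R]$. Partition $Z$ by assigning each point to the first ball that contains it.

Let $z$ belong to a fixed maximal 1-separated subset. The set $Z\cap B(z,3)$ is split only if some $p$ within $3R$ of $z$ has radius within 3 of $\|p-z\|$. By (1), this has probability at most $6\cdot18^k/R\le R^{-1/2}$.

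Take $5k$ independent partitions. The event that this happens for $z$ in all of them has probability at most $R^{-5k/2}$. It shares variables with at most $(36R)^k\le R^{2k}$ such events, itself included. By the Lovász local lemma, some choice of radii avoids all these events.

For each cell of partition $i$, give color $i$ to the set of points $x$ for which $Z\cap B(x,2)$ lies in that cell. These sets have the required properties.

**Step 2: a stream of bounded length.** *For every $\lambda>0$, a stream of fewer than $2^H$ points has an online $60k$-family of depth $\lambda$ everywhere and mesh $2^{O(k)}H\lambda$.*

Scale so that $\lambda=1$, and put $W=2H+4$. Let $d_\tau(x)$ be the distance from $x$ to the points that arrive by time $\tau$, with $d_\tau=\infty$ for $\tau\le0$. All values $d_\tau(x_t)$ are known at time $t$, because they vanish for $\tau\ge t$. Define
$$v_\tau=\min\{d_{\tau-1},\,W-d_\tau\}_+,\qquad a_h=\max_{2^h\mid\tau}v_\tau .$$
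Then $v_\tau(x_t)=0$ unless $1\le\tau\le t$. In particular $a_H=0$.

For $0\le h<H$ and positive multiples $\tau$ of $2^h$, define the 1-Lipschitz function
$$\beta_{h,\tau}=\min\Big\{v_\tau-h,\ \ h+3-a_{h+1},\ \ d_{\tau-2^{h+1}}-\tfrac W2,\ \ \tfrac W2-d_{\tau+2^{h+1}}\Big\}_+ .$$

Suppose that $\beta_{h,\tau}$ and $\beta_{h',\tau'}$ are positive at the same point. If $h<h'$, then $h'<v_{\tau'}\le a_{h+1}<h+3$. If $h=h'$, the last two entries and the monotonicity of $d_\tau$ give $|\tau-\tau'|<4\cdot2^h$. Coloring by $(h\bmod3,\ \tau2^{-h}\bmod4)$ therefore gives a 12-family.

To check its depth at $x$, let $\tau^*$ be the first time with $d_{\tau^*}\le W/2$.

- Before $\tau^*$, the sequence $v_\tau=(W-d_\tau)_+$ is nondecreasing and at most $W/2$.
- After $\tau^*$, the sequence $v_\tau=d_{\tau-1}$ is nonincreasing and at most $W/2$.
- At $\tau^*$, we have $v_{\tau^*}\ge W/2$.

Take the least $h\ge0$ with $a_{h+1}\le h+2$. Then $h<H$ and $a_h\ge h+1$. The maximum defining $a_h$ is attained at some $\tau$ with $|\tau-\tau^*|<2^h$.

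One of $\tau-2^h$ and $\tau-2^{h+1}$ is a multiple of $2^{h+1}$, and it precedes $\tau^*$. Hence $d_{\tau-2^{h+1}}\ge W-(H+1)=W/2+1$. Similarly, $d_{\tau+2^{h+1}}\le H+1=W/2-1$. Thus $\beta_{h,\tau}(x)\ge1$.

At time $\tau$, apply Step 1 to $Z=\{x_1,\ldots,x_\tau\}$. Replace each $\beta_{h,\tau}$ by the functions
$$\min\{\beta_{h,\tau},\ (W-\operatorname{dist}(\cdot,Z_U))_+\},$$
using pairs of colors. Their maximum over $U$ is $\beta_{h,\tau}$, because $\beta_{h,\tau}\le(W-d_\tau)_+$. This is the required family.

**Step 3: a stream of any length.** *For $\Lambda\ge1$, a 1-separated stream has an online $(60k)^2$-family of depth $\Lambda$ everywhere and mesh $2^{O(k)}\Lambda\log2\Lambda$.*

Let $R$ be large, as specified below. Call a new point a *center* if it is more than $R$ from all earlier centers. Give it a class not used by an earlier center within $6R$. By (1), $M=36^k$ classes suffice. For a center $p=x_u$, put
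$$\chi_p(x)=\min\{d_{u-1}(x),\ 3R-\|x-p\|\}_+ .$$
These functions vanish on points before time $u$. Functions of the same class have disjoint supports.

Every $x$ has $\chi_p(x)\ge R$ for the first center $p$ within $2R$ of it. Indeed, a point within $R$ of $x$ that preceded $p$ would supply an earlier center within $2R$.

Each support contains at most $(18R)^k$ points. On such a substream, Step 2 gives a ratio of mesh to depth of at most $B=2^{O(k)}\log R$, where we take $B\ge1$. Put $\lambda_c=\Lambda(4B)^{M-c}$. We can arrange $R\ge\lambda_1$ with
$$\log R=2^{O(k)}\log2\Lambda .$$

For each center $p$ of class $c$, run Step 2 with depth $\lambda_c$ on the support of $\chi_p$, and take minima with $\chi_p$. Class $c$ then gives an online $60k$-family $\mathcal F_c$ of mesh at most $B\lambda_c$. At every point, some $\mathcal F_c$ has depth $\lambda_c$.

We merge these families without adding colors. Start with $\mathcal G_1=\mathcal F_1$. Given $\mathcal G_{c-1}$, write $\lambda=\lambda_{c-1}$. Attach $\psi'\in\mathcal F_c$ to a function $\psi\in\mathcal G_{c-1}$ of the same color if $\psi\ge\lambda/2$ at the first point in the support of $\psi'$. There is at most one such $\psi$.

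Form $\mathcal G_c$ by keeping the unattached functions and replacing each $\psi$ by
$$\max\Big\{(\psi-3\lambda/4)_+,\ \max_{\psi'\text{ attached to }\psi}\psi'\Big\}.$$

The mesh of $\mathcal F_c$ is at most $\lambda/4$. An attached support therefore lies inside the support of $\psi$. On an unattached support, every $\psi$ of that color is below $3\lambda/4$. So $\mathcal G_c$ is an online $60k$-family. It has depth $\lambda_c$ wherever $\mathcal G_{c-1}$ had depth $\lambda_{c-1}$ or $\mathcal F_c$ had depth $\lambda_c$.

Consequently $\mathcal G_M$ has depth $\Lambda$ everywhere, and its supports have at most $(18R)^k$ points. Run Step 2 once more on each support, with depth $\Lambda$ and $H=O(k\log R)$. Taking minima with the functions of $\mathcal G_M$, and using pairs of colors, proves the claim.

**Step 4: unknown dimension.** For $i\ge0$, let $X^i$ be the longest prefix on which $k_t\le2^i$. Put
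$$q_i=(60\cdot2^i)^2,\qquad W_i=2^{i+2}T/\eta,\qquad\Lambda_i=9W_i\sqrt{q_i/\eta}.$$
Apply Step 3 to $X^i$ with depth $\Lambda_i$. For any stream point $x$, evaluate this family at a nearest point of $X^i$, and normalize the result to a unit vector $\phi^i(x)$. Define
$$b_i(x)=\big(1-\operatorname{dist}(x,X^i)/W_i\big)_+,\qquad c_i=\sqrt{b_i-b_{i-1}},\qquad\phi=\bigoplus_ic_i\phi^i,$$
where $b_{-1}=0$.

The $b_i$ are nondecreasing in $i$, and $b_i(x_t)=1$ once $2^i\ge k_t$. Hence $\phi(x_t)$ is a unit vector, is determined at time $t$, and involves only indices with $2^i<2k_t$.

Property 1 and the color bound follow. Each group in use has diameter $2^{O_{T,\eta}(k_t)}$, so (1) bounds its size as claimed.

If $\|x-x'\|\le T$, then
$$\sum_i(c_i(x)-c_i(x'))^2\le2T\sum_iW_i^{-1}=\eta.$$
When both $c_i(x)$ and $c_i(x')$ are positive, the two chosen points of $X^i$ are within $3W_i$. In that case
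$$\|\phi^i(x)-\phi^i(x')\|\le\frac{2\sqrt{2q_i}\cdot3W_i}{\Lambda_i}\le\sqrt\eta .$$
Therefore $\langle\phi(x),\phi(x')\rangle\ge(1-\eta/2)^2\ge1-\eta$. ∎

### B.2. Proof of Lemma 3.2

Put $\beta=\sqrt\eta/10$. The *weight* of a linear combination is the sum of the absolute values of its coefficients.

**A graded threshold.** *Let $\mathcal D$ be a finite set of vectors and $0<\mu\le\beta$. There are maps $L,S,R$ and a number $A=\mu^{-O(1/\beta)}$ with the following properties.*

*(a) The vectors $Lv$, $Sv$ and $v-Rv$ are combinations of $\mathcal D$ of weight at most $A\|v\|^2$.*

*(b) $|\langle a,v-Lv\rangle|\le\mu^2$ for all $a\in\mathcal D$.*

*(c) With $e(v)=\|Sv\|^2+\mu^2\|v\|^2$,*
$$\big|\langle v,v'\rangle-\langle Lv,Lv'\rangle-\langle Sv,Sv'\rangle-\langle Rv,Rv'\rangle\big|\le16\beta^2\big(e(v)+e(v')\big).$$

To construct the maps, set $\theta_0=0$ and
$$\theta_{j+1}=\min\{\pi,\ \theta_j+\beta\omega_j\},\qquad\omega_j=s_j+\mu,\qquad s_j=\sin\theta_j .$$
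Before $\pi/2$, the quantity $\theta_j+\mu$ grows geometrically. After $\pi/2$, the quantity $\pi-\theta_j+\mu$ decays geometrically. Thus $\theta_{W+1}=\pi$ for some $W=O(\beta^{-1}\log(1/\mu))$.

The unit vectors
$$u_j=\big((\cos\theta_j)_+,\ s_j,\ (-\cos\theta_j)_+\big)\in\mathbb R^3$$
satisfy $\|u_{j+1}-u_j\|\le\beta\omega_j$. Also $\omega_{j+1}\le(1+\beta)\omega_j$.

For $0\le j\le W$, put $\lambda_j=\mu^22^{-j}$. Let $r_j$ be the projection of $v$ onto
$$\{r:|\langle r,a\rangle|\le\lambda_j\text{ for all }a\in\mathcal D\}.$$
Put $p_j=v-r_j$ and $e_j=\langle p_j,r_j\rangle$. The optimality conditions express $p_j$ as a combination of $\mathcal D$ of weight $e_j/\lambda_j$, and $0\le e_j\le\|v\|^2/4$. Using primes for a second input, we obtain
$$|\langle p_i,r_j'\rangle|\le2^{i-j}e_i\qquad(i\le j). \tag{B.1}$$

Set $p_{-1}=0$, $p_{W+1}=v$ and $\Delta_j=p_j-p_{j-1}$. Define
$$(Lv,Sv,Rv)=\sum_{j=0}^{W+1}u_j\otimes\Delta_j=(0,0,v)-\sum_{j=0}^W(u_{j+1}-u_j)\otimes p_j .$$
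This gives (a) with $A=1/\lambda_W$. It also expresses $v-Lv$ as a convex combination of the $r_j$, which gives (b).

For (c), write $\mathcal E(v)=\sum_{j=0}^W\omega_j^2e_j$. Let $z_j$ be any scalars or vectors whose differences $d_j=z_{j+1}-z_j$ have norm at most $\beta\omega_j$. Expanding the squares gives
$$\sum_{i<j}\|z_i-z_j\|^2\langle\Delta_i,\Delta_j'\rangle=\sum_{k,l=0}^W\langle d_k,d_l\rangle\,\langle p_{\min(k,l)},r'_{\max(k,l)}\rangle .$$
By (B.1) and $(1+\beta)/2\le3/4$, this has absolute value at most $8\beta^2\mathcal E(v)$. Treating $i>j$ symmetrically,
$$\Big|\tfrac12\sum_{i,j}\|z_i-z_j\|^2\langle\Delta_i,\Delta_j'\rangle\Big|\le4\beta^2\big(\mathcal E(v)+\mathcal E(v')\big). \tag{B.2}$$
For $z_j=u_j$, the left side is the error in (c). It remains to prove $\mathcal E(v)\le4e(v)$.

For $1\le j\le W$, (B.1) gives
$$\|p_j\|^2\ge2\langle p_j,p_{j-1}\rangle-\|p_{j-1}\|^2\ge2\langle v,p_{j-1}\rangle-e_{j-1}-\|p_{j-1}\|^2=\langle v,p_{j-1}\rangle .$$
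Since $\langle v,p_j\rangle=\|p_j\|^2+e_j$, we get $\langle\Delta_j,v\rangle\ge e_j$. This also holds for $j=0$. In particular, $\sum e_j\le\|v\|^2$.

Now take $z_j=s_j$ and $v'=v$ in (B.2). The expression inside the absolute value becomes $\sum s_j^2\langle\Delta_j,v\rangle-\|Sv\|^2$. As $s_{W+1}=0$, it follows that
$$\sum s_j^2e_j\le\|Sv\|^2+8\beta^2\mathcal E(v).$$
Thus $\mathcal E(v)\le2e(v)+16\beta^2\mathcal E(v)$, which proves (c).

**A tree over time.** Take a binary tree with an infinite right spine. The left subtree of its $i$th spine node is complete and has leaves $2^{i-1},\ldots,2^i-1$, in order. Call this node and its left subtree *stage $i$*.

The internal nodes of stage $i$ form $i$ layers. Give them the parameter $\mu_i^2=\beta^2/i^3$. The sum of $\mu^2$ over all layers is then at most $2\beta^2$.

For an internal node $\nu$, let $\tau(\nu)$ be the last leaf of its left subtree. For a leaf, let $\tau$ be its label. Every node has a register.

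Feed $v_t$ to the root, and write $v_t^\nu$ for the vector reaching $\nu$. An internal node acts as follows.

- If $t\le\tau(\nu)$, it sends the whole vector left, sends zero right, and stores zero.
- Otherwise, it uses the maps above with $\mathcal D_\nu=\{v_s^\nu:s\le\tau(\nu)\}$. It sends $Lv_t^\nu$ left, stores $Sv_t^\nu$, and sends $Rv_t^\nu$ right.

A leaf stores what it receives. Let $z_t=(z_t^\nu)_\nu$ be the list of stored vectors. This rule is online, and $z_t^\nu=0$ when $t<\tau(\nu)$.

Let $E$ be the sum of the absolute changes in squared norm over all nodes, for the input $v_t$. By telescoping, $\|z_t\|^2$ and the total squared norm entering any layer are each at most $1+E$. By (c),
$$E\le32\beta^2(1+2\beta^2)(1+E),$$
so $E\le1$. These squared norms are therefore at most 2.

Now take $s\le t$. A node with $t\le\tau(\nu)$ preserves the inner product. A node with $\tau(\nu)<s$ obeys (c). If $s\le\tau(\nu)<t$, the error is at most $\mu^2$ by (b), and it is zero unless $\nu$ is an ancestor of leaf $s$. Summing,
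$$|\langle z_s,z_t\rangle-\langle v_s,v_t\rangle|\le32\beta^2(2+4\beta^2)+2\beta^2\le70\beta^2. \tag{B.3}$$

**Compressing the registers.** Let $\mathcal A_\tau$ contain all vectors $v_s^\nu$ with $s\le\tau$. We claim that $z_t^\nu$ is a combination of $\mathcal A_{\tau(\nu)}$. Moreover, the total weight over stage $i$ is at most $B_i=1+6iA_i$, where $A_i$ is the constant in (a) for $\mu_i$.

For internal registers, the representation comes from (a). Leaf $t$ stores a member of $\mathcal A_t$. A leaf $l<t$ is reached from the internal node with $\tau(\nu)=l$ by one left step followed by right steps. Its content is therefore one vector $Lv$ minus vectors of the form $v-Rv$, all of which are combinations of $\mathcal A_l$.

Each internal node contributes to at most three registers, and each layer receives total squared norm at most 2. This proves the claim.

Put $\delta_i=\beta^2/(iB_i)^2$. For a register $\nu$ of stage $i$, choose at time $\tau(\nu)$ a linear map $G_\nu$ from the span of $\mathcal A_{\tau(\nu)}$ to $\mathbb R^{m_i}$, such that
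$$\big|\langle G_\nu a,G_{\nu'}a'\rangle-\mathbf 1_{\nu=\nu'}\langle a,a'\rangle\big|\le\delta_i .$$
Here $\nu'$ ranges over $\nu$ and the registers already treated in that stage, $a\in\mathcal A_{\tau(\nu)}$, and $a'\in\mathcal A_{\tau(\nu')}$.

These are $2^{O(i)}$ conditions on known vectors of bounded norm. A Gaussian matrix satisfies them all with positive probability for
$$m_i=O(i/\delta_i^2)=(2i)^{O_\eta(1)}.$$
Fix any deterministic rule for choosing such a map.

Let $g_t$ be the direct sum, over stages, of $\sum_\nu G_\nu z_t^\nu$. It uses only stages $i\le\log_22t$. Compression adds at most $\sum_i\delta_iB_i^2\le2\beta^2$ to the error in (B.3). The total error is at most $72\beta^2\le\eta$. ∎

### B.3. Proof of Lemma 3.3

Kirszbraun's theorem (1934) states that a Lipschitz map from a subset of one Euclidean space to another extends with the same constant. Inductively, each feasible set is therefore nonempty.

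Write $\zeta_s=4x_s$. The Fritz John optimality conditions give
$$w_s=p_sz_s+\sum_{r<s}\lambda_{sr}w_r . \tag{B.4}$$
The coefficients are nonnegative and sum to 1. A coefficient $\lambda_{sr}$ is positive only if $\|w_r-w_s\|=\|\zeta_r-\zeta_s\|$. This proves the convex hull claim by induction.

For two such tight indices $r,r'$, the inequality $\|w_r-w_{r'}\|\le\|\zeta_r-\zeta_{r'}\|$ gives
$$\langle\zeta_r-\zeta_s,\zeta_{r'}-\zeta_s\rangle\le\langle w_r-w_s,w_{r'}-w_s\rangle.$$
Consequently,
$$\Big\|\sum_r\lambda_{sr}(\zeta_r-\zeta_s)\Big\|\le\Big\|\sum_r\lambda_{sr}(w_r-w_s)\Big\|=p_s\|z_s-w_s\|. \tag{B.5}$$

On a finite prefix, choose $t$ maximizing $E=\|z_t-w_t\|$. Start a random walk at $t$. At state $s$, it stops with probability $p_s$ and moves to $r$ with probability $\lambda_{sr}$. The indices decrease, so it stops at some state $Z$.

By (B.4), the values of $w$ along the walk, followed by a final jump to $z_Z$, form a martingale. Put $V^2=\mathbb E\|z_Z-w_t\|^2$. Before the final jump, the increments of $\zeta$ have the same lengths as those of $w$. Hence the martingale part of $\zeta_Z-\zeta_t$ has $L^2$ norm at most $V$.

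By (B.5), the predictable part has norm at most $E\Pi$, where $\Pi$ is the sum of $p_s$ over the visited states. From any state, the expected remaining sum, including that state, equals 1. Expanding the square therefore gives $\mathbb E\Pi^2\le2$. Thus
$$\sqrt{V^2+E^2}=\|z_Z-z_t\|_{L^2}\le\xi+\frac{V+\sqrt2E}{4}\le\xi+\frac{\sqrt3}4\sqrt{V^2+E^2}.$$
It follows that $E\le2\xi$. ∎

### B.4. Combining the scales

Assume $\eta\le1/3$, and first consider one scale.

Take two kept points within distance $3/\eta$, and expand the inner product of their preliminary codes by color. By Lemma 3.1, the products of weights in shared groups sum to a number in $[1-\eta,1]$. By Lemma 3.2, these terms equal the Gaussian inner product up to $2\eta$.

The products of weights over all colors sum to at most 1. The remaining colors therefore contribute at most $2\eta$ in absolute value. So inner products have error at most $4\eta$, and distances have error at most $4\sqrt\eta$.

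The function $\Gamma$ is 1-Lipschitz and satisfies $\Gamma(\rho)\le\rho$. Allowing for step 1 of the algorithm, any pair at rescaled distance $\rho\le1/\eta$ has preliminary code distance within $6\sqrt\eta$ of $\Gamma(\rho)$. All preliminary codes have norm at most $\sqrt2$, so more distant pairs have code distance at most $\rho$.

Lemma 3.3 now applies with $\xi=6\sqrt\eta$. For a pair at distance $\ell>0$, writing $\rho_j=\ell/r_j$, we obtain
$$\|w_s^j-w_t^j\|\le4\min(\rho_j,1), \tag{B.6}$$
$$\big|\|w_s^j-w_t^j\|-\Gamma(\rho_j)\big|\le30\sqrt\eta\qquad\text{if }\rho_j\le1/\eta. \tag{B.7}$$
By (B.6), the series in (2) converge absolutely. Equal inputs receive equal codes.

Let $\Theta\ge3$, $\kappa=(2\log\Theta)/P$, $\eta\le1/\Theta$ and $a=\min(\alpha,1-\alpha)$. Exactly $P$ consecutive indices $j$ have $\rho_j\in[1/\Theta,\Theta)$, one in each summand of the direct sum in (2).

By (B.6), the other terms are bounded by geometric series. Deleting them changes $\|y_s-y_t\|/\ell^\alpha$ by at most
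$$C_\alpha\Theta^{-a}\sqrt{\log\Theta}.$$
By (B.7), replacing the remaining lengths by $\Gamma(\rho_j)$ changes this ratio by at most
$$C_\alpha\Theta^\alpha\sqrt{\eta\log\Theta}.$$
The square of the resulting quantity is
$$\frac{\kappa}{c_\alpha}\sum_{\rho_j\in[1/\Theta,\Theta)}\Gamma(\rho_j)^2\rho_j^{-2\alpha}.$$
This is a Riemann sum in $\log\rho$. As $P\to\infty$, it tends uniformly in $\ell$ to
$$\frac1{c_\alpha}\int_{1/\Theta}^{\Theta}\Gamma(\rho)^2\rho^{-2\alpha-1}\,d\rho,$$
which tends to 1 as $\Theta\to\infty$. Choose $\Theta$ large, then $P$ large, then $\eta$ small. This gives the stated accuracy with parameters depending only on $\alpha$ and $\varepsilon$.

Finally, at every scale, Lemma 3.1 uses $O(k_t^2)$ colors and groups of at most $2^{Ck_t^2}$ points. By Lemma 3.2, each color needs a number of coordinates polynomial in $k_t$. The scales share $P$ blocks of coordinates.

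The coordinates used up to time $t$ thus lie in a set of size at most $Ck_t^{\,C}$ that depends only on $k_t$. These sets are nested, so the coordinates can be numbered in advance to make each set an initial segment. ∎
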